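# Minimal Triangulations by Recursive Thinning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertex elimination triangulates a graph by adding one group of fill edges for each vertex. Kjærulff (1990, Theorem 5) stated that a minimal triangulation results when the groups are visited once, in reverse order, and redundant edges are deleted from each group until it has none left. We give a short proof, valid for every finite graph, every elimination ordering and every order of deletion within the groups. Edges are tested and deleted one at a time, as in Kjærulff's worked examples. With simultaneous deletions the statement is false.

The proof has two steps. First, the common neighbours of the ends of a surviving fill edge do not change once its group has been treated. Secondly, between two nested triangulated graphs that differ in more than one edge there is always a third. The second step is obtained by a direct construction, so the characterisation of minimal triangulations by Rose, Tarjan and Lueker need not be assumed. Everything is proved from the definitions.

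**Key words.** chordal graphs, minimal triangulation, vertex elimination, fill edges, recursive thinning.

# Chapter 1. Introduction

## 1.1 Background

Triangulations for sparse linear systems and belief networks are usually computed by vertex elimination, and they often contain unnecessary edges. Removing these is complicated by the fact that deleting one edge can make another one redundant. The algorithm FMINT of Kjærulff (1990) limits the retesting this causes: it treats the groups of fill edges from the last to the first and never returns to a group. His Theorem 5, which is our subject, says that the outcome is nevertheless minimal.

Kjærulff's argument uses two theorems of Rose, Tarjan & Lueker (1976). One describes the fill edges by chains in the original graph. The other says that a triangulation is minimal exactly when each fill edge is the unique chord of a 4-cycle. We avoid the first altogether and give a short proof of the second.

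The closest later work is that of Blair, Heggernes & Telle (1996, 2001), who also obtain minimal triangulations by treating fill edges in reverse order of creation. Jones & Didelez (2017) showed that recursive thinning, as printed in several publications, is incorrect, and they proved corrected versions.

Chapter 2 contains the proof. Its last section compares the proof with earlier arguments and records the ideas it shares with them.

## 1.2 Terminology

Graphs are finite, simple and undirected, and need not be connected. We write $uv$ for the pair $\{u,v\}$, and $H(W)$ for the subgraph of $H$ induced by a vertex set $W$. A vertex set is *complete* if its members are pairwise adjacent. A vertex is *simplicial* if its neighbours form a complete set. A *hole* is a chordless cycle of length at least 4, and a graph without holes is *triangulated*.

A set $T$ of non-edges of $G=(V,E)$ is a *triangulation* of $G$ if $(V,E\cup T)$ is triangulated. It is *minimal* if no proper subset of $T$ is a triangulation of $G$.

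We denote by $C(u,v)$ the set of common neighbours of $u$ and $v$ in the graph at hand. An edge $uv$ is *free* if $C(u,v)$ is complete.

Let $x_1,\dots,x_n$ be an ordering of $V$, and put $E_0=E$. For $i=1,\dots,n$, let $M_i$ be the set of neighbours of $x_i$ in $(V,E_{i-1})$ that come after $x_i$. Eliminating $x_i$ makes $M_i$ complete:

$$
T_i=\{uv \mid u,v\in M_i,\ u\ne v\}\setminus E_{i-1},\qquad E_i=E_{i-1}\cup T_i .
$$

The disjoint sets $T_1,\dots,T_n$ are the *groups* of fill edges, and $G^t=(V,E_n)$ is the *filled graph*. Both ends of an edge of $T_k$ come after $x_k$, so no edge at $x_i$ is added in step $i$ or later. Hence:

$$
\text{any two neighbours of } x_i \text{ in } G^t \text{ that come after } x_i \text{ are joined in } E_i. \tag{1.1}
$$

Applying (1.1) to the earliest vertex of a cycle shows that $G^t$ has no hole.

# Chapter 2. Thinning

## 2.1 Two Well-known Facts

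The following two facts are textbook material. We include their standard proofs for completeness. The first is the test used by the algorithm (cf. Kjærulff 1990, Corollary 4).

**Lemma 1** *Let $uv$ be an edge of a triangulated graph $H$. Then $H-uv$ is triangulated if and only if $uv$ is free.*

**Proof:** If $a,b\in C(u,v)$ are distinct and non-adjacent, then $\langle u,a,v,b,u\rangle$ is a hole of $H-uv$. Conversely, a hole of $H-uv$ has $uv$ as its one and only chord in $H$. This chord divides it into two chordless cycles of $H$, which must be triangles. Their third vertices are non-adjacent members of $C(u,v)$. □

**Lemma 2 (Dirac (1961))** *A triangulated graph is complete or has two non-adjacent simplicial vertices. In particular, if it has at least two vertices, it has at least two simplicial ones.*

**Proof:** We use induction on the number of vertices. Let $z$ be any vertex that is not adjacent to all others. Let $D$ be a component of what remains when $z$ and its neighbours are removed, and let $S$ be the set of vertices outside $D$ with a neighbour in $D$. All of $S$ is adjacent to $z$. So $S$ is complete, since a shortest chain through $D$ between non-adjacent members of $S$ would form a hole with $z$.

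By induction, the graph induced by $D\cup S$ has a simplicial vertex $y$ in $D$. Then $y$ is simplicial in the whole graph and not adjacent to $z$. Repeating the argument with $y$ in place of $z$ gives the second vertex. □

## 2.2 Minimality by Single Deletions

Lemma 1 concerns one edge, whereas minimality concerns all subsets of the fill edges. It is conceivable that several edges could be deleted together although none can be deleted alone. To exclude this we combine two nested triangulated graphs, using the larger one on a suitable vertex set and the smaller one elsewhere.

**Lemma 3 (Rose et al. (1976))** *Let $K\subsetneq H$ be triangulated graphs on the same vertex set $V$. Then $H-e$ is triangulated for some edge $e$ of $H$ that is not in $K$.*

**Proof:** By enlarging $K$, we may assume that no triangulated graph lies strictly between $K$ and $H$. It suffices to show that $K$ then lacks only one edge of $H$. Suppose it lacks two distinct edges $e$ and $f$.

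Start with $W=V$. As long as $e\cup f\subseteq W$, remove from $W$ a simplicial vertex of $K(W)$ that is not in $e\cap f$. Lemma 2 provides one, since $|e\cap f|\le1$. When the process stops, $W$ contains exactly one of the pairs $e$ and $f$. Therefore

$$
L=K\cup H(W)
$$

lies strictly between $K$ and $H$, and so has a hole.

The hole is not inside $W$, because $L(W)=H(W)$. Let $y$ be the first of its vertices to have been removed. Since $y\notin W$, both edges of the hole at $y$ belong to $K$. Their other ends were still present when $y$ was removed as a simplicial vertex, so they are adjacent in $K$. Thus the hole has a chord, a contradiction. □

## 2.3 Thinning in Reverse Order

We consider the following procedure. Freeness and common neighbours always refer to the current graph $H$.

```
H := G^t
for i = n downto 1 do                          (stage i)
    while some edge of T_i is present and free in H do
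        delete one such edge from H
    F_i := the set of edges of T_i still in H
```

Stage $i$ starts from the edge set $E\cup T_1\cup\dots\cup T_i\cup F_{i+1}\cup\dots\cup F_n$, exactly as in Kjærulff's Theorem 5. Throughout that stage, $H$ contains all of $E_{i-1}$.

As edges are never added, an edge $uv$ that is not free can become free only if $u$ and $v$ lose a common neighbour. The reverse order prevents this once the group of $uv$ has been treated.

**Theorem 1 (Kjærulff (1990))** *Let $G$ be a graph with any ordering of its vertices. Whatever choices are made in the above procedure, $F=F_1\cup\dots\cup F_n$ is a minimal triangulation of $G$.*

**Proof:** The graph $G^t$ is triangulated, and by Lemma 1 the graph $H$ remains so.

Let $uv\in F_k$. We claim that $C(u,v)$ does not change after stage $k$. Otherwise, interchanging $u$ and $v$ if necessary, some stage $i<k$ deletes an edge $ua\in T_i$ with $a\in C(u,v)$. Just before this deletion, $v\in C(u,a)$. Also $x_i\in C(u,a)$, since $u,a\in M_i$ and $E_{i-1}$ is intact.

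Now $uv\in T_k$ with $k>i$, so $u$ and $v$ both come after $x_i$ and $uv\notin E_i$. As $u$ is adjacent to $x_i$, (1.1) shows that $v$ is not. Hence $C(u,a)$ is not complete, and $ua$ could not have been deleted. This proves the claim.

The edge $uv$ is not free at the end of stage $k$, so by the claim it is not free in the final graph $H$. If a proper subset $F'$ of $F$ were a triangulation of $G$, then Lemma 3 with $K=(V,E\cup F')$, followed by Lemma 1, would give a free edge in $F$. Hence $F$ is minimal. □

In FMINT each stage is carried out by a routine MINT, which works in sweeps. The first sweep tests every edge of the group and deletes it if it is free at that moment. Each further sweep does the same for the remaining edges of the group that meet an edge deleted in the preceding sweep. The routine stops after a sweep without deletions.

This is an instance of our while loop. Indeed, a surviving edge $uv$ was not free when it was last tested. No edge at $u$ or $v$ was deleted later in the stage, for that would have caused another test. So $uv$ is still not free when MINT stops, and Theorem 1 applies to FMINT.

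The deletions do have to be made one at a time. This is how Kjærulff's examples proceed, but his displayed code for MINT, read literally, deletes all free edges of a sweep at once. Let $G$ be the wheel with rim $\langle a,b,c,d,a\rangle$ and hub $x_1$. Then $T_1=\{ac,bd\}$ and $G^t$ is complete. Both fill edges are free, yet deleting both restores the hole on the rim.

## 2.4 Comparing the Proofs

Kjærulff follows a 4-cycle around a surviving fill edge and allows for the deletion of one, two, three or four of its sides. He replaces deleted sides by chains, using the chain description of fill edges and a corollary of it, in order to produce a longer hole. The claim in the proof of Theorem 1 shows that no side is ever deleted, so neither the chains nor the cases are needed.

His argument also takes the surviving edge to be the unique chord of a 4-cycle through the vertex whose elimination created it. Such a cycle need not exist. In the wheel, the surviving diagonal is the unique chord only of the rim, which avoids the hub. Our proof makes no such assumption.

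Blair et al. use a different algorithm, which calls the lexicographic search of Rose et al. within each group. As we recall their work, it contains both the obstruction used above (a common neighbour not adjacent to $x_i$) and the conclusion that treated groups need no retesting. We claim no priority for either. Like Kjærulff, they take the step from single edges to minimality from Rose et al.

That step is Lemma 3. Its original proof, again as we recall it, first shows that completing the neighbourhood of an arbitrary vertex keeps a graph triangulated. It then proceeds by induction, with a case analysis on the simplicial vertices of both graphs. Here the single graph $K\cup H(W)$ replaces the auxiliary result and the case analysis. For complete $H$, the idea of adding an edge among the last vertices of a perfect elimination ordering of $K$ is known; see, for example, Culbertson, Guralnik & Stiller (2017, Theorem 8). We do not know of an earlier proof that treats general $H$ by separating two missing edges in this way.

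# Chapter 3. Conclusion

Beyond two textbook facts, the correctness of reverse thinning with single deletions rests on two observations. Deletions from earlier groups cannot destroy a triangle on a surviving edge of a later group, so one pass leaves no free fill edge. A gap of two or more edges between nested triangulated graphs can always be split, so a triangulation without free fill edges is minimal.

The second observation does not involve elimination. It therefore also shows that any triangulation, however obtained, becomes minimal when free fill edges are deleted one at a time until none remains.
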